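# Morse theory for almost every parameter without boundedness of Palais–Smale sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-parameter family of functionals on a separable Banach space, each the sum of a locally Lipschitz term and a fixed convex, proper, lower semicontinuous term, under a hypothesis of Jeanjean–Toland type. We find a single null set of parameters outside which the homotopy type of the sublevel sets can change only across intervals containing the level of a *bounded* Palais–Smale sequence. For these parameters, if bounded Palais–Smale sequences have convergent subsequences and the critical points are isolated, a second deformation theorem and the Morse inequalities hold. We apply this to subcritical superlinear elliptic problems, for almost every value of the parameter, with no condition of Ambrosetti–Rabinowitz type.

*Keywords:* Monotonicity trick; Bounded Palais–Smale sequences; Deformation; Morse inequalities; Non-smooth functions.

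## 1. Introduction

The Mountain Pass Theorem [1] and infinite-dimensional Morse theory [2] rest on one principle: the sublevel sets of a functional change their topology only at critical points. Its proof uses the Palais–Smale condition, and in applications the boundedness of Palais–Smale sequences is often the part that fails or cannot be checked. Struwe [3] discovered that a parameter can make up for this. Jeanjean [4] and Jeanjean and Toland [5] turned his idea into an abstract theorem, which gives a bounded Palais–Smale sequence (briefly BPS) at the mountain pass level for almost every value of the parameter. There are now versions for linking and symmetric minimax classes [6,7], for continuous functionals [8], and for convex perturbations of $C^1$ functionals [9]. Candito, Livrea and Motreanu [10] treated convex perturbations of locally Lipschitz functionals. They observed that mountain pass levels and infima are governed by a common mechanism, and this observation is our starting point.

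All these results concern minimax classes prescribed in advance, and the exceptional set depends on the class. They do not restore the principle itself. A Morse-theoretic argument assumes that a given functional has only certain critical points and builds cycles out of them, so its classes depend on the parameter in an uncontrolled way. The closest result we know is Lucia's deformation lemma [11], for $\frac12\|u\|^2-\lambda J(u)$ on a Hilbert space with $\nabla J$ compact. It deforms one sublevel set into another provided critical points are absent for *nearby parameters* as well. Morse inequalities are then obtained with the help of a priori bounds for solutions, as in [12].

We prove that the principle holds for almost every individual parameter, at all levels at once. Let $X$ be a separable Banach space and $\Lambda\subseteq\mathbf R$ an interval. We assume:

**(H$_f$)** $f_\lambda=\Phi_\lambda+\psi$ for $\lambda\in\Lambda$, where each $\Phi_\lambda:X\to\mathbf R$ is locally Lipschitz and $\psi:X\to\mathbf R\cup\{+\infty\}$ is convex, proper and lower semicontinuous, with domain $D_\psi$.

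**(JT)** If $\lambda_n$ increases strictly to $\lambda$ in $\Lambda$, $x_n\in D_\psi$, and the sequences
$$-f_\lambda(x_n),\qquad f_{\lambda_n}(x_n),\qquad \frac{f_{\lambda_n}(x_n)-f_\lambda(x_n)}{\lambda-\lambda_n}$$
are bounded above, then $\{x_n\}$ is bounded and $\liminf_n\,[f_\lambda(x_n)-f_{\lambda_n}(x_n)]\le0$.

This is the hypothesis of [5], with the lower limit introduced in [10]. It requires no monotonicity in $\lambda$. It holds, for instance, if $f_\lambda=A-\lambda B$ with $\lambda>0$ and $A$ coercive and bounded below.

Theorems 3.6 and 4.2 provide one null set $N$ such that the following holds for every $\lambda\in\Lambda\setminus N$ and all $-\infty<a<b\le+\infty$.

- If $f_\lambda$ has no BPS with level in $[a,b)$, then the inclusion of $\{f_\lambda<a\}$ in $\{f_\lambda<b\}$ is a homotopy equivalence.
- If every BPS with level in $[a,b)$ has a convergent subsequence and the critical points at these levels are isolated, then a second deformation theorem and the Morse inequalities hold in $[a,b)$.

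The critical set may be unbounded, and $D_\psi$ may have empty interior. Under our hypotheses the Palais–Smale and Cerami conditions can fail at every level for every $\lambda$ (Example 3.1).

The proof attaches a minimax value to each member of a countable family of maps and chains, allowing only deformations that stay below a rational ceiling. The monotonicity trick is applied to the value and to the ceiling simultaneously. The countable family then accounts for every homotopy and homology class of every pair of sublevel sets, for every $\lambda$.

Section 2 constructs deformations on bounded sets, and Sections 3 and 4 contain the main results. Section 5 treats subcritical superlinear problems. In particular, $-\Delta u=\lambda\nabla_uG(x,u)$ with Dirichlet conditions has a nontrivial solution for almost every $\lambda>0$ whenever $G$ is subcritical, superquadratic at infinity and asymptotically quadratic at zero, with no sign condition.

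## 2. Deformations on bounded sets

In this section $f=\Phi+\psi$ is a single functional as in (H$_f$), and $\Phi^\circ$ is Clarke's directional derivative [13]. A sequence $\{x_n\}\subset D_\psi$ is a *Palais–Smale sequence at level* $c\in\mathbf R$ if $f(x_n)\to c$ and
$$\Phi^\circ(x_n;y-x_n)+\psi(y)-\psi(x_n)\ge-\varepsilon_n\|y-x_n\|\quad\forall y\in X,\qquad \varepsilon_n\to0^+. \tag{1}$$
A point of $D_\psi$ is *critical* if it satisfies (1) with zero on the right. Let $K$ be the critical set, and put
$$K_c=K\cap\{f=c\},\qquad f^c=\{f<c\},\qquad S_c=f^c\cup K_c,\qquad f^{+\infty}=S_{+\infty}=D_\psi .$$
All these sets carry the norm topology. We say that (BPS)$_I$ holds if every BPS with level in $I$ has a convergent subsequence.

As in [14], we use the epigraph. Set
$$E=\{(x,\xi)\in X\times\mathbf R:\psi(x)\le\xi\},\qquad F(x,\xi)=\Phi(x)+\xi,\qquad \pi(x,\xi)=x .$$
Let $F^c=\{z\in E:F(z)<c\}$, let $\hat K$ and $\hat K_c$ be the graphs of $\psi$ over $K$ and $K_c$, and let $\hat S_c=F^c\cup\hat K_c$. For $z\in E$ define
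$$s(z)=\inf\{\delta\ge0: F^\circ(z;w-z)\ge-\delta\|\pi w-\pi z\|\ \ \forall w\in E\}.$$
Then $s=+\infty$ off the graph of $\psi$, and (1) says that $s(x_n,\psi(x_n))\le\varepsilon_n$. Since $\Phi^\circ$ is upper semicontinuous, $s$ is lower semicontinuous and $\hat K=\{s=0\}$ is closed.

If a Palais–Smale sequence at level $c$ converges to $x$, then the lower semicontinuity of $\psi$ and (1) with $y=x$ give $\psi(x_n)\to\psi(x)$. Hence $x\in K_c$. In particular $K_c$ is closed.

A *finite pair* $(P,Q)$ is a finite simplicial complex with a subcomplex. A map $(P,Q)\to(T,T')$ *compresses into* $T'$ if it is homotopic in $T$, relative to $Q$, to a map into $T'$. By the homotopy extension property, a homotopy of maps of pairs is enough for this. Homology is singular, with coefficients in a fixed countable field, and $|g|$ is the support of a chain $g$.

We use the following facts on absolute neighborhood retracts (ANRs); see [15,16]. Relatively open subsets of $E$, and their retracts, are ANRs, and being an ANR is a local property. A weak homotopy equivalence between ANRs is a homotopy equivalence. If it is the inclusion of a closed subset, that subset is a strong deformation retract.

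**Lemma 2.1.** *Let $\omega:X\to\mathbf R$ be locally Lipschitz, $U=\{f<\omega\}$ and $\hat U=\{z\in E:F(z)<\omega(\pi z)\}$. Then $\pi:\hat U\to U$ is a homotopy equivalence. So are $\pi:\hat S_c\to S_c$ and $\pi:E\to D_\psi$.*

**Proof.** The sets $E$ and $D_\psi$ are convex, which settles the last case. Subtracting $\omega$ or $c$ from $\Phi$, we may assume $\omega=0$ and $c=0$. Let $Z=\emptyset$ in the first case and $Z=K_0$ in the second.

For $x\in U$ choose $r_x,L_x>0$ such that $\Phi$ is $L_x$-Lipschitz on $B(x,2r_x)$ and
$$f(x)+2L_xr_x<0,\qquad 2r_x\le \operatorname{dist}(x,Z).$$
Take a locally finite partition of unity $\{\rho_i\}$ on $U$ subordinate to balls $B(x_i,r_i)$ of this family, and set $\sigma(y)=\sum_i\rho_i(y)(x_i,\psi(x_i))$.

Let $z=(y,\xi)\in\hat U$ and $t\in[0,1]$. Number the indices with $\rho_i(y)>0$ so that $r_1\le\dots\le r_m$, and put $y_k=y+t\sum_{i\le k}\rho_i(y)(x_i-y)$. Both $y_{k-1}$ and $y_k$ lie in $B(x_k,2r_k)$, so
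$$\Phi(y_k)-\Phi(y_{k-1})\le t\rho_k(y)L_kr_k .$$
Summing, and using $\Phi(y)\le\Phi(x_i)+L_ir_i$, we get
$$F((1-t)z+t\sigma(y))\le(1-t)F(z)+t\sum_i\rho_i(y)\,[f(x_i)+2L_ir_i]<0 .$$
Thus the segment from $z$ to $\sigma(\pi z)$ lies in $\hat U$. Its projection joins $y$ to $\pi\sigma(y)$ in $U$. Hence $\sigma$ is a homotopy inverse of $\pi$.

On $Z$ set $\sigma(x)=(x,\psi(x))$. The choice of the radii gives $\|\pi\sigma(y)-y\|\le\operatorname{dist}(y,Z)$. Suppose $y_n\to x\in Z$ in $U\cup Z$, and write $\sigma(y_n)=(y_n',\xi_n)$. Then $y_n'\to x$ and $\psi(y_n')\le\xi_n\le-\Phi(y_n')$, so $\xi_n\to\psi(x)$. Therefore $\sigma$ is continuous on $U\cup Z$, and the same linear homotopies apply. $\square$

It follows that, for a pair of nested sets of these types, $\pi$ induces isomorphisms in relative homology and bijections between homotopy classes of maps of finite pairs. We use this to pass freely between $f$ and $F$.

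We call $c\in\mathbf R$ *tame* if one of the following holds:

- ($\alpha$) there is no BPS at level $c$;
- ($\beta$) the points of $K_c$ are isolated in $K$, and (BPS)$_{[c,c+\varepsilon_0]}$ holds for some $\varepsilon_0>0$.

In both cases, bounded subsets of $K_c$ are finite. Put $\chi_R(x)=\min\{1,(R-\|x\|)^+\}$. The next result is a localized form of the classical second deformation lemma; compare [2,17].

**Lemma 2.2.** *Let $c$ be tame and $R>0$. For every sufficiently small $\varepsilon>0$ there is a continuous $\eta:F^{c+\varepsilon}\times[0,1]\to F^{c+\varepsilon}$ such that:*

- (a) *$\eta(z,0)=z$ and $\|\pi\eta(z,t)-\pi z\|\le2$;*
- (b) *$\eta(\hat S_c\times[0,1])\subseteq\hat S_c$;*
- (c) *$\eta(z,1)\in\hat S_c$ whenever $\|\pi z\|\le R$.*

*Moreover, $\{z\in E:F(z)\le c\}$ is an ANR, and the inclusion of $\hat S_c$ in it is a homotopy equivalence.*

**Proof.** *Step 1: a semiflow.* The function
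$$\theta(z)=\tfrac12\inf_{w\in E}\big\{\min\{s(w),1\}+\|w-z\|+|F(w)-F(z)|\big\}$$
is continuous, vanishes on $\hat K$, and satisfies $0<\theta<s$ off $\hat K$. So for each $z\notin\hat K$ there is $w\in E$ with
$$F^\circ(z;w-z)+\theta(z)\|\pi w-\pi z\|<0. \tag{2}$$
The left side is upper semicontinuous in $z$ and convex in $w$. A partition of unity therefore gives a locally Lipschitz map $w:E\setminus\hat K\to E$ satisfying (2). Put $V=0$ on $\hat K$ and
$$V(z)=\frac{\min\{1,\operatorname{dist}(z,\hat K)\}}{1+\|w(z)-z\|}\,(w(z)-z)\qquad\text{for } z\notin\hat K .$$
Then $z+V(z)\in E$ and $\|V(z)\|\le\min\{1,\operatorname{dist}(z,\hat K)\}$.

The equation $z'=V(z)$ is equivalent to
$$z(t)=e^{-t}z(0)+\int_0^te^{t'-t}\,[z(t')+V(z(t'))]\,dt' .$$
Since $E$ is closed and convex, the contraction principle solves it locally in $E$, forward in time, for $z(0)\notin\hat K$. By the bound on $V$, the solution is global, never reaches $\hat K$, and moves by at most $(e^t-1)\operatorname{dist}(z(0),\hat K)$. We obtain a continuous semiflow $\varphi_t$ on $E$ whose set of rest points is $\hat K$. Along every other trajectory,
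$$\frac{d}{dt}F(\varphi_tz)<-\theta(\varphi_tz)\,\Big\|\frac d{dt}\pi\varphi_tz\Big\|\qquad\text{for a.e. }t. \tag{3}$$

*Step 2: estimates near the level $c$.* Let
$$W_\varepsilon=\{z\in E:\|\pi z\|\le R+2,\ c\le F(z)\le c+\varepsilon\},\qquad Z=\{x\in K_c:\|x\|\le R+2\}.$$
The set $Z$ is finite. If $\{\pi z_n\}$ is bounded, $F(z_n)\to c'$ and $\theta(z_n)\to0$, then there is a BPS $\{x_n\}$ at level $c'$ with $\|x_n-\pi z_n\|\to0$. We deduce three facts.

- (A) For each $r>0$ there are $\varepsilon,\delta>0$ such that $\theta(z)\ge\delta$ whenever $z\in W_\varepsilon$ and $\operatorname{dist}(\pi z,Z)\ge r$.
- (B) For small $\varepsilon$, $\theta$ is bounded away from zero on $W_\varepsilon\cap\{F\ge c'\}$ for each $c'>c$.
- (C) Given $d>0$, for small $\varepsilon$ every arc of a trajectory contained in $W_\varepsilon$ has a projection of diameter less than $d$.

If (A) failed, we would get a BPS at level $c$, and then a point of $Z$ at distance at least $r$ from $Z$.

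In case ($\alpha$), (B) follows from (A). In case ($\beta$), (A) and the isolatedness of the points of $Z$ show that $\pi(W_\varepsilon\cap\hat K)\subseteq Z$ for small $\varepsilon$. Then (B) follows from (BPS)$_{[c,c+\varepsilon_0]}$.

For (C), take $r<d/4$ such that distinct points of $Z$ are more than $3r$ apart, and take $\varepsilon<r\delta$ in (A). By (3), the part of the projected arc outside the $r$-neighborhood of $Z$ has length less than $r$. So the projected arc either has length less than $r$ or lies in a single ball $B(x,2r)$ with $x\in Z$.

*Step 3: the deformation.* Fix $\varepsilon$ satisfying (B), and (C) with $d=1$. Let $O=\{z\in F^{c+\varepsilon}:\|\pi z\|\le R+1\}$. By (C), a trajectory starting in $O$ stays in $W_\varepsilon$ as long as $F\ge c$.

Such a trajectory falls below every level $\ell>c$. Otherwise, by (B) and (3), its projection would have finite length. Since $F$ also converges along it, the trajectory would converge to a rest point in $W_\varepsilon\cap\{F\ge\ell\}$, against (B).

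For $z\in O$ and $\ell>c$, let $\zeta(z,\ell)$ be the first point of the trajectory of $z$ at which $F\le\ell$. The strict decrease in (3) makes $\zeta$ continuous, and $F(\zeta(z,\ell))=\min\{F(z),\ell\}$. By (C), $\pi\zeta(\cdot,\ell)$ converges uniformly as $\ell\downarrow c$. Since $\xi=F(x,\xi)-\Phi(x)$, the map $\zeta$ extends continuously to $\ell=c$.

We define $\eta$ by concatenating two homotopies. The first is
$$(z,t)\mapsto\zeta\big(z,\,c+\varepsilon-t\varepsilon\chi_{R+1}(\pi z)\big)$$
on $O$, and the identity elsewhere. The second is $\varphi_t$, $0\le t\le1$. Each moves $\pi z$ by at most $1$. The first fixes $\{F\le c\}$ and brings into it all points with $\|\pi z\|\le R$. The second sends $\{F\le c\}$ into $\hat S_c$ for $t>0$. This proves (a)–(c), as well as the last homotopy equivalence.

Finally, $\zeta(\cdot,c)$ retracts the open set
$$\{z\in F^{c+\varepsilon}:\|\pi z\|<R,\ \|\pi\zeta(z,c)\|<R\}$$
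onto $\{F\le c,\ \|\pi z\|<R\}$. As $R$ is arbitrary, $\{F\le c\}$ is an ANR. $\square$

We record two consequences. Set $U(c,R,\varepsilon)=\{f<c+\varepsilon\chi_R\}$, and $U(+\infty,R,\varepsilon)=D_\psi$.

**Corollary 2.3.** *Let $c$ be tame and $R>0$. For every sufficiently small $\varepsilon>0$:*

- (a) *each map of a finite pair into $(U(c,R,\varepsilon),f^c)$ compresses into $S_c$ within $f^{c+\varepsilon}$;*
- (b) *each chain $g$ in $U(c,R,\varepsilon)$ with $\partial g$ in $f^c$ has the form $g'+\partial h$, with $g'$ in $S_c$ and $h$ in $f^{c+\varepsilon}$.*

**Proof.** Write $U=U(c,R,\varepsilon)$. Points $z\in\hat U\setminus F^c$ satisfy $\|\pi z\|<R$. Hence $\eta$ deforms the inclusion $(\hat U,F^c)\to(F^{c+\varepsilon},\hat S_c)$ to a map with values in $\hat S_c$. Now apply Lemma 2.1. $\square$

**Corollary 2.4.** *Let $c$ be tame and $R>0$. For every sufficiently small $\varepsilon>0$ the following holds. Each map $\gamma:(Y,Y_0)\to(F^{c+\varepsilon},\hat S_c)$ of a finite pair, with $\|\pi\gamma\|\le R$ on $Y_0$, is homotopic as a map of pairs to a map $\gamma'$ for which, after subdivision, $Y$ is the union of two subcomplexes $P$ and $Y_1$ with*
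$$Y_0\subseteq Y_1,\qquad\gamma'(Y_1)\subseteq\hat S_c,\qquad\gamma'(P\cap Y_1)\subseteq F^c .$$

**Proof.** Apply Lemma 2.2 with radius $R+5$ and put $\gamma'=\eta(\gamma,1)$. Then $\|\pi\gamma'\|\le R+2$ on $Y_0$, and $\gamma'(y)\in\hat S_c$ whenever $\|\pi\gamma'(y)\|\le R+3$.

Split the compact set $T=\{F\circ\gamma'\ge c\}$ into $T_0=T\cap\{\|\pi\gamma'\|\le R+2\}$ and $T_1=T\setminus T_0$. On $T\cap\{\|\pi\gamma'\|\le R+3\}$ the map $\pi\gamma'$ takes values in a finite subset of $K_c$. Hence $T_1$ is closed. It is disjoint from $Y_0\cup T_0$.

Subdivide so that no closed simplex meets both $T_1$ and $Y_0\cup T_0$. Let $P$ be the union of the closed simplices that meet $T_1$, and $Y_1$ the union of the others. Then $Y_1$ contains $Y_0$ and misses $T_1$, while $P\cap Y_1$ misses $T$. $\square$

## 3. Main result on the topology of sublevel sets

From now on (H$_f$) and (JT) are in force. When $\lambda$ is fixed, the notation of Section 2 refers to $f=f_\lambda$. We begin with the part of the Denjoy–Young–Saks theorem used in [5,10], for functions that may take infinite values.

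**Lemma 3.1.** *Let $c:\Lambda\to[-\infty,+\infty]$ be any function. For almost every $\lambda$ at which $c$ is finite, there are $M>0$ and a sequence $\lambda_n$ increasing strictly to $\lambda$ such that $c(\lambda_n)<c(\lambda)+M(\lambda-\lambda_n)$.*

**Proof.** At an interior point $\lambda$ where this fails, $(c(\mu)-c(\lambda))/(\lambda-\mu)\to+\infty$ as $\mu\uparrow\lambda$. So, for some integer $k$, we have $|c(\lambda)|\le k$ and $c(\mu)>c(\lambda)$ for $\lambda-1/k<\mu<\lambda$.

Let $T$ be the set of such points with a given $k$, in a given interval of length less than $1/k$. Then $c|_T$ is bounded and decreasing, so it extends to a monotone function on $\mathbf R$. All but countably many points of $T$ are limits from the left of points of $T$, and there the extension has no finite derivative. Hence $T$ is null. $\square$

Next we choose a countable family that does not depend on $\lambda$. For each finite simplicial complex $P$, up to isomorphism, fix a countable dense subset of the separable space $C(P,E)$. Let $\mathcal G(P)$ consist of the compositions of its elements with $\pi$.

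A *test map* is a triple $(P,Q,\gamma)$, where $(P,Q)$ is a finite pair and $\gamma\in\mathcal G(P)$. A *test chain* is the image of a simplicial chain of some $P$ under some $\gamma\in\mathcal G(P)$. There are countably many of each.

**Lemma 3.2.** *Let $\lambda\in\Lambda$ and $-\infty<a<b\le+\infty$. Every map $(P,Q)\to(f^b,f^a)$ of a finite pair is homotopic, as a map of pairs, to a test map $\gamma$ with*
$$\sup_{\gamma(P)}f<b,\qquad\sup_{\gamma(Q)}f<a .$$
*Every class in $H_q(f^b,f^a)$ contains a test chain $g$ with $\sup_{|g|}f<b$ and $\sup_{|\partial g|}f<a$.*

**Proof.** By Lemma 2.1, the map lifts up to homotopy to $(F^b,F^a)$. These sets are open in the convex set $E$, so every sufficiently close map into $E$ is linearly homotopic to the lift within this pair. The inequalities follow from compactness and $f\circ\pi\le F$. The second assertion follows because every relative homology class is the image of a class of some finite pair. $\square$

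To each test map or test chain $\tau$ we attach a family $\mathcal A_\tau$ of pairs $(A,B)$ of subsets of $D_\psi$.

- For $\tau=(P,Q,\gamma)$, take $A=\Gamma(P\times[0,1])$ and $B=\Gamma(P\times\{1\})$, where $\Gamma$ is any homotopy in $D_\psi$, relative to $Q$, starting at $\gamma$.
- For $\tau=g$, take $A=|h|$ and $B=|g'|$, where $g',h$ are any chains in $D_\psi$ with $g=g'+\partial h$.

For each *ceiling* $v\in\mathbf Q\cup\{+\infty\}$ define
$$c_{\tau,v}(\lambda)=\inf\Big\{\sup_Bf_\lambda:\ (A,B)\in\mathcal A_\tau,\ \sup_Af_\lambda\le v\Big\}\in[-\infty,+\infty]. \tag{4}$$
For a single functional, values of this kind go back to Morse [18]; they correspond to the birth times of persistent homology.

**Let $N$ be the union of the null sets given by Lemma 3.1 for the countably many functions $c_{\tau,v}$.**

**Proposition 3.3.** *Let $\lambda\in\Lambda\setminus N$ and let $c=c_{\tau,v}(\lambda)$ be finite. There is $R>0$ such that, for every $\varepsilon>0$, some $(A,B)\in\mathcal A_\tau$ satisfies*
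$$A\subseteq U(v,R,\varepsilon),\qquad B\subseteq U(c,R,\varepsilon).$$

**Proof.** With $M$ and $\lambda_n$ as in Lemma 3.1, choose $(A_n,B_n)\in\mathcal A_\tau$ such that
$$f_{\lambda_n}\le v\ \text{ on }A_n,\qquad f_{\lambda_n}\le c+M(\lambda-\lambda_n)\ \text{ on }B_n .$$
For $t\in\mathbf R$ put
$$T_n=\{x\in D_\psi: f_{\lambda_n}(x)\le t+M(\lambda-\lambda_n),\ f_\lambda(x)\ge t\}.$$
Hypothesis (JT) applies to every sequence $x_k\in T_{n_k}$ with $n_1<n_2<\cdots$. Its first conclusion yields an $R$ such that $T_n\subseteq B(0,R-1)$ for all large $n$. Its second conclusion shows that, given $\varepsilon>0$, we have $f_\lambda<t+\varepsilon$ on $T_n$ for all large $n$. Thus
$$\{f_{\lambda_n}\le t+M(\lambda-\lambda_n)\}\subseteq U(t,R,\varepsilon)\qquad\text{for large }n .$$
Apply this with $t=c$ and, if $v$ is finite, with $t=v$, and take the larger radius. $\square$

We regard $+\infty$ as tame. At tame levels, the infimum in (4) is attained.

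**Proposition 3.4.** *In Proposition 3.3, suppose that $c$ and $v$ are tame. If $\tau$ is a test map, suppose $\sup_{\gamma(P)}f<v$ and $\gamma(Q)\subseteq f^c$. If it is a test chain, suppose $\sup_{|g|}f<v$ and $|\partial g|\subseteq f^c$. Then some $(A,B)\in\mathcal A_\tau$ satisfies $A\subseteq S_v$ and $B\subseteq S_c$.*

**Proof.** The trivial deformation shows that $c<v$. Take $R$ from Proposition 3.3. Then take $\varepsilon$ so small that $c+\varepsilon<v$ and that Corollary 2.3 applies at $c$ and, if $v$ is finite, at $v$.

For a test map, let $\Gamma$ be the homotopy given by Proposition 3.3. It sends $(P\times\{0,1\})\cup(Q\times[0,1])$ into $f^v$. By Corollary 2.3(a) we can replace $\Gamma$, without changing it on this set, by a homotopy in $S_v$. We then continue it by a compression of its final map into $S_c$, within $f^{c+\varepsilon}\subseteq S_v$.

For a test chain, let $g=g'+\partial h$ be given by Proposition 3.3. Since $\partial h$ lies in $f^v$, Corollary 2.3(b) replaces $h$ by a chain $h_1$ in $S_v$ with the same boundary. Since $\partial g'=\partial g$, it also gives $g'=g''+\partial h_2$, with $g''$ in $S_c$ and $h_2$ in $f^{c+\varepsilon}$. Then $g=g''+\partial(h_1+h_2)$.

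If $v=+\infty$, no replacement of $\Gamma$ or $h$ is needed. $\square$

**Proposition 3.5.** *Let $\lambda\in\Lambda\setminus N$ and $-\infty<a<b\le+\infty$, and suppose that all levels in $[a,b)$ are tame.*

- (a) *If $(a,b)$ contains no critical value, then every map of a finite pair into $(f^b,f^a)$ compresses into $S_a$ within $f^b$.*
- (b) *If, for a given $q$, $H_q(S_c,f^c)=0$ for all $c\in(a,b)$, then $H_q(S_a,f^a)\to H_q(f^b,f^a)$ is onto.*

**Proof.** It suffices to consider a test map or test chain $\tau$ as in Lemma 3.2. Choose a rational $v\in(a,b)$ larger than the supremum of $f$ on $\gamma(P)$ or $|g|$, and let $c=c_{\tau,v}(\lambda)<v$.

If $c<a$, the conclusion follows from (4). If $c\ge a$, Proposition 3.4 deforms $\tau$ within $S_v\subseteq f^b$ to a map $\gamma'$ or a chain $g'$ in $S_c$. This gives the conclusion when $c=a$. It remains to exclude $c>a$.

In case (a) we then have $S_c=f^c$. By Lemma 3.2, $\gamma'$ compresses within $f^c$ into $f^{c'}$ for some $c'\in(a,c)$. The whole homotopy stays in $\{f\le v\}$, so $c\le c'$ by (4), a contradiction.

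In case (b), since $H_q(S_c,f^c)=0$, the chain $g'$ differs by a boundary in $S_c$ from a chain in $f^c$. By Lemma 3.2, the latter differs by a boundary in $f^c$ from a chain in some $f^{c'}$ with $a<c'<c$. Again (4) is contradicted. $\square$

We can now state the first main result.

**Theorem 3.6.** *Let $X$ be separable, and assume* (H$_f$) *and* (JT)*. There is a null set $N\subset\Lambda$ such that, for every $\lambda\in\Lambda\setminus N$ and all $-\infty<a<b\le+\infty$, the functional $f=f_\lambda$ has the following properties.*

- (j$_1$) *If there is no BPS with level in $[a,b)$, then $f^a\hookrightarrow f^b$ is a homotopy equivalence.*
- (j$_2$) *Suppose that* (BPS)$_{[a,b)}$ *holds, that $(a,b)$ contains no critical value, and that $K_a$ consists of isolated critical points. Then $f^a\cup K_a\hookrightarrow f^b$ is a homotopy equivalence. If, in addition, $\psi|_{D_\psi}$ is continuous, then $\{f\le a\}$ is a strong deformation retract of $f^b$.*
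- (j$_3$) *Let $(P,Q)$ be a finite pair and $\gamma_0:Q\to X$ a continuous map, both of which may depend on $\lambda$. If*
$$c=\inf\Big\{\sup_{\gamma(P)}f:\ \gamma\in C(P,X),\ \gamma|_Q=\gamma_0\Big\}$$
*is finite and larger than $\sup_{\gamma_0(Q)}f$, then there is a BPS at level $c$.*

**Proof.** (j$_1$) All levels in $[a,b)$ are tame and $S_a=f^a$. Proposition 3.5(a), applied to disks of every dimension $q\ge0$, shows that the inclusion is a weak homotopy equivalence. By Lemma 2.1 both sets have the homotopy type of ANRs, and the claim follows.

(j$_2$) The level $a$ is tame, and there is no BPS with level in $(a,b)$. Let $\gamma:(Y,Y_0)\to(F^b,\hat S_a)$ be a map of a disk and its boundary. Choose $R$ with $\|\pi\gamma\|\le R$ on $Y_0$, and then $\varepsilon<b-a$ as in Corollary 2.4 at the level $a$.

By (j$_1$), $\gamma$ compresses into $F^{a+\varepsilon}$. Corollary 2.4 then provides $\gamma'$ and a decomposition $Y=P\cup Y_1$. By Proposition 3.5(a) and Lemma 2.1, the restriction of $\gamma'$ to $(P,P\cap Y_1)$ compresses into $\hat S_a$. Keeping $\gamma'$ fixed on $Y_1$, we conclude that $\gamma$ compresses into $\hat S_a$.

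Thus $\hat S_a\hookrightarrow F^b$ is a weak homotopy equivalence. By Lemma 2.2, so is the inclusion of the closed ANR $\{F\le a\}$ in the ANR $F^b$. Hence there is a strong deformation retraction $\Psi$ of $F^b$ onto $\{F\le a\}$. Lemmas 2.1 and 2.2 now give the first assertion. For the second, use $(x,t)\mapsto\pi\Psi((x,\psi(x)),t)$.

(j$_3$) Choose $a$ with $\sup_{\gamma_0(Q)}f<a<c$, and an extension $\gamma:P\to D_\psi$ of $\gamma_0$. By Lemma 3.2, $\gamma$ is homotopic in $(D_\psi,f^a)$ to a test map $\tau$. For $t\ge a$, one of these two maps compresses into $f^t$ within $D_\psi$ exactly when the other does. Since $D_\psi$ is convex, this gives $c_{\tau,+\infty}(\lambda)=c$.

If there were no BPS at level $c$, Proposition 3.4 would compress $\tau$ into $S_c=f^c$. Lemma 3.2 would then compress it into some $f^{c'}$ with $c'<c$, which is impossible. $\square$

**Remark 3.1.** Taking $(P,Q)=([0,1],\{0,1\})$, or a point with $Q=\emptyset$, in (j$_3$) gives a BPS at mountain pass levels and at infima. In contrast with [10], no reflexivity and no assumption involving $\operatorname{int}D_\psi$ is needed, and the geometry is required only at the parameter under consideration. On the other hand, we assume separability, and (JT) concerns all bounds on the difference quotient, whereas [10] uses one bound adapted to the chosen level. We do not assert that $f$ decreases along the retraction in (j$_2$).

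**Example 3.1.** The theorem cannot be obtained by proving a Palais–Smale condition for almost every $\lambda$. On $\mathbf R^2$, with $\Lambda=\mathbf R$ and $\omega=\omega(x)=\log(2+x^2)$, let
$$f_\lambda(x,y)=y+\frac{x^2}{1+x^2}\,\frac{\sin(\omega y)}{\omega}-\lambda\sqrt\omega .$$
Hypothesis (JT) holds, because the difference quotient bounds $x$ and the values of $f$ then bound $y$. There are no critical points, since $\partial_yf_\lambda\ge1/(1+x^2)$.

Given $\lambda$ and $c$, let $x\to+\infty$ and choose $y$ within $\pi/\omega$ of $c+\lambda\sqrt\omega$ with $\cos(\omega y)=-1$. Then $f_\lambda(x,y)\to c$ and $|\nabla f_\lambda(x,y)|=O(1/(x\sqrt\omega))$. So even the Cerami condition fails at every level, for every $\lambda$.

**Example 3.2.** The exceptional set cannot be omitted. The family $f_\lambda(x)=e^x-\lambda x^2$ on $\mathbf R$ satisfies (JT). At $\lambda=0$ it has no BPS at any level, although $\{f_0<0\}$ is empty and $\{f_0<1\}$ is not.

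## 4. Main result on the Morse inequalities

The *critical groups* of an isolated critical point $x$ at level $c$ are
$$C_q(f,x)=H_q(f^c\cup\{x\},f^c).$$
For $\psi=0$, the deformation $\pi\varphi_t(\cdot,0)$ and excision identify them with the usual groups $H_q(\{f\le c\},\{f\le c\}\setminus\{x\})$ of [2]. If $K_c$ consists of isolated critical points, then excision gives, since $K_c$ is closed,
$$H_q(S_c,f^c)\cong\bigoplus_{x\in K_c}C_q(f,x). \tag{5}$$

As the critical set may be unbounded, critical values may accumulate, and we cannot simply cross them one at a time. The next result deals with this.

**Proposition 4.1.** *Let $\lambda\in\Lambda\setminus N$, and suppose that all levels in $[a,b)$ are tame. If, for a given $q$, $H_q(S_c,f^c)=0$ for all $c\in(a,b)$, then $H_q(f^b,S_a)=0$.*

**Proof.** We work in the epigraph. Proposition 3.5(b), applied on $[t,b)$, gives $H_q(F^b,F^t)=0$ for every $t\in(a,b)$.

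Let $g$ be a relative $q$-cycle of $(F^b,\hat S_a)$. Choose $R$ bounding the projection of $|\partial g|$, and then $\varepsilon<b-a$ as in Corollary 2.4. Since $H_q(F^b,F^{a+\varepsilon})=0$, we may assume that $g$ lies in $F^{a+\varepsilon}$, without changing $\partial g$. Its class is then the image of a class in $H_q(Y,Y_0)$ under a map of a finite pair
$$\gamma:(Y,Y_0)\to(F^{a+\varepsilon},|\partial g|).$$
By Corollary 2.4, the class of $g$ in $H_q(F^b,\hat S_a)$ is the image under $\gamma'$ of a class in $H_q(Y,Y_1)\cong H_q(P,P\cap Y_1)$. It therefore comes from $H_q(F^b,F^a)$. By Proposition 3.5(b) it comes from $H_q(\hat S_a,F^a)$, and so it is zero. $\square$

**Theorem 4.2.** *Under the hypotheses of Theorem 3.6, let $\lambda\in\Lambda\setminus N$ and $-\infty<a<b\le+\infty$. Suppose that $f=f_\lambda$ satisfies* (BPS)$_{[a,b)}$ *and that its critical points with level in $[a,b)$ are isolated. Put*
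$$M_q=\sum_{x\in K,\ a\le f(x)<b}\dim C_q(f,x),\qquad\beta_q=\dim H_q(f^b,f^a),$$
*with values in $\{0,1,\dots,+\infty\}$. Then $\beta_q\le M_q$ for every $q$. If $M_0,\dots,M_k$ are finite, then*
$$\sum_{q=0}^k(-1)^{k-q}\beta_q\le\sum_{q=0}^k(-1)^{k-q}M_q .$$
*In particular, if all $M_q$ are finite, there are integers $r_q\ge0$ such that*
$$\sum_qM_qt^q=\sum_q\beta_qt^q+(1+t)\sum_qr_qt^q. \tag{6}$$

**Proof.** All levels in $[a,b)$ are tame. Let $I=\{q\}$ or $I=\{0,\dots,k\}$, and assume that $M_j$ is finite for $j\in I$. By (5), only finitely many levels $c_1<\dots<c_m$ in $(a,b)$ have $H_j(S_c,f^c)\ne0$ for some $j\in I$. Put $c_0=a$ and $c_{m+1}=b$, and consider
$$f^{c_0}\subseteq S_{c_0}\subseteq f^{c_1}\subseteq S_{c_1}\subseteq\dots\subseteq S_{c_m}\subseteq f^{c_{m+1}} .$$
For $j\in I$, Proposition 4.1 gives $H_j(f^{c_{i+1}},S_{c_i})=0$, while (5) gives $\sum_i\dim H_j(S_{c_i},f^{c_i})=M_j$.

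By the exact sequence of a triple, both $\dim H_q$ and $\sum_{j\le k}(-1)^{k-j}\dim H_j$ are subadditive along this finite filtration. This proves the two inequalities, and (6) restates the second. $\square$

**Remark 4.1.** Compactness and isolatedness are assumed only at the given $\lambda$. No information about critical points at other parameters is required, and no a priori bound on solutions. This is the essential difference from the approach of [11,12].

## 5. Application to superlinear problems

Let $\Omega\subset\mathbf R^d$ be a bounded domain, $1<p<\infty$, and $X=W^{1,p}_0(\Omega;\mathbf R^m)$. Let $p^*$ be the Sobolev exponent, with $p^*=\infty$ if $p\ge d$. Let $G:\Omega\times\mathbf R^m\to\mathbf R$ be measurable in $x$, with $G(x,0)=0$, and assume:

**(G$_1$)** $|G(x,t)-G(x,t')|\le C(1+|t|+|t'|)^{r-1}|t-t'|$ for some $C>0$ and $r\in(p,p^*)$;

**(G$_2$)** $G(x,t)/|t|^p\to+\infty$ as $|t|\to\infty$, uniformly in $x$.

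Let $\mathcal C\subseteq X$ be nonempty, closed and convex. We suppose that, for some fixed $e\in\mathbf R^m\setminus\{0\}$, we have $\mathcal C+\phi e\subseteq\mathcal C$ for all nonnegative $\phi\in C_c^\infty(\Omega)$. Examples are $\mathcal C=X$ and, for $m=1$, the set of functions lying above an obstacle. With $\psi$ the indicator function of $\mathcal C$, put
$$f_\lambda(u)=\frac1p\int_\Omega|\nabla u|^p-\lambda\int_\Omega G(x,u)+\psi(u),\qquad\lambda>0 .$$
By [13, Section 2.7], its critical points solve the variational–hemivariational inequality
$$\int_\Omega|\nabla u|^{p-2}\nabla u\cdot\nabla(w-u)+\lambda\int_\Omega(-G)^\circ(x,u;w-u)\ge0\qquad\forall w\in\mathcal C .$$

Hypotheses (H$_f$) and (JT) hold, and so does (BPS)$_{\mathbf R}$. Indeed, a subsequence of a BPS converges to some $u\in\mathcal C$, weakly in $X$ and strongly in $L^r$. Testing (1) with $u$ and using (G$_1$), we get
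$$\limsup_n\int_\Omega|\nabla u_n|^{p-2}\nabla u_n\cdot\nabla(u_n-u)\le0 .$$
Strong convergence follows from the $(S)_+$ property of the $p$-Laplacian.

To use Theorem 4.2 we need the topology of the low sublevel sets. The usual radial retraction is not available under (G$_2$) alone. Instead, we add a bump where $u$ has a small share of its energy.

**Lemma 5.1.** *Let $0<\mu<\lambda$, $a\in\mathbf R$ and $k\ge0$. For all large $L$, we have $f_\mu^{-L}\subseteq f_\lambda^a$, and every map of the sphere $\mathbf S^k$ into $f_\mu^{-L}$ is null-homotopic in $f^a_\lambda$.*

**Proof.** Adding a constant to $G$ only shifts the levels, so we may assume $G\ge0$. For $A\subseteq\Omega$ put $\nu_u(A)=\int_A(|\nabla u|^p+G(x,u))$. If $f_\mu(u)<-L<0$, then
$$\nu_u(\Omega)\ge L/\mu,\qquad f_\lambda(u)\le-\delta\,\nu_u(\Omega),\qquad\text{where }\delta=\frac{\lambda-\mu}{1+p\mu}. \tag{7}$$

Let $C_1=2^p+2\lambda$, and choose $n$ with $2(k+1)C_1/n\le\delta/2$. Take disjoint balls $\Omega_1,\dots,\Omega_n\subset\Omega$. Let $\phi_i$ be the product of $e$ and a nonnegative test function on $\Omega_i$, normalized by $\|\phi_i\|_p=1$.

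By (G$_2$), for every $T>0$ there is $C_T$ such that
$$G(x,t)+G(x,t+t')\ge T|t'|^p-C_T\qquad\text{for all }x,t,t'.$$
Write $G(x,u)-G(x,u+s\phi_i)$ as $2G(x,u)-[G(x,u)+G(x,u+s\phi_i)]$, and take $T$ large. We obtain $C_2>0$ such that
$$f_\lambda(u+s\phi_i)-f_\lambda(u)\le C_1\nu_u(\Omega_i)-s^p+C_2\qquad\forall u\in\mathcal C,\ s\ge0,\ 1\le i\le n. \tag{8}$$
The increments due to different $\phi_i$ add up, since their supports are disjoint. Let $L>0$ satisfy $-\delta L/(2\mu)+(k+1)C_2<a$. The inclusion then follows from (7).

Given $\gamma:\mathbf S^k\to f_\mu^{-L}$, the functions $m_i(y)=\nu_{\gamma(y)}(\Omega_i)/\nu_{\gamma(y)}(\Omega)$ are continuous and have sum at most $1$. Triangulate $\mathbf S^k$ so that each $m_i$ oscillates by less than $1/n$ on every simplex. At each vertex $y$ choose an index $i$ with $m_i(y)\le1/n$, put $\phi(y)=\phi_i$, and extend $\phi$ affinely.

At any point $y$, at most $k+1$ of the $\phi_i$ occur in $\phi(y)$, and each of them has $m_i(y)\le2/n$. By (7) and (8),
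$$f_\lambda(\gamma(y)+s\phi(y))\le-\tfrac\delta2\,\nu_{\gamma(y)}(\Omega)+(k+1)C_2<a\qquad\forall s\ge0 .$$
So $\gamma$ is homotopic in $f_\lambda^a$ to $\gamma+s\phi$, for every $s\ge0$.

Finally, fix $u_0\in\mathcal C$. By (8) and compactness, there is $C_3$, independent of $s$, such that
$$f_\lambda\big((1-t)(\gamma(y)+s\phi(y))+t(u_0+s\phi_1)\big)\le C_3-(s/n)^p$$
for all $y\in\mathbf S^k$ and $t\in[0,1]$. For large $s$ this contracts $\gamma+s\phi$ in $f_\lambda^a$. $\square$

**Theorem 5.2.** *In the setting above, with* (G$_1$) *and* (G$_2$)*, the following holds for almost every $\lambda>0$.*

- (a) *If $a\in\mathbf R$ and $f_\lambda$ has no critical value less than $a$, then $f_\lambda^a$ is contractible.*
- (b) *Suppose that the critical points are isolated, that their levels are bounded below, and that $M_q=\sum_{u\in K}\dim C_q(f_\lambda,u)$ is finite for every $q$. Then $\sum_qM_qt^q=(1+t)\sum_qr_qt^q$ with integers $r_q\ge0$.*
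- (c) *An isolated critical point with a nontrivial critical group is never the only critical point.*

**Proof.** For rational $a$, let $T_a$ be the set of $\lambda\in(0,\infty)\setminus N$ such that $f_\lambda$ has no critical value less than $a$. Enlarge $N$ by the countably many points of each $T_a$ that are not limits from the left of points of $T_a$. Let $\lambda$ lie outside this larger null set.

(a) By (j$_1$) we may lower $a$ and assume that it is rational, so that $\lambda\in T_a$. Let $\gamma:\mathbf S^k\to f_\lambda^a$, and choose $C_0\ge0$ with $G\ge-C_0$. For $\mu\in T_a$ with $\mu<\lambda$, put $a'=a-(\lambda-\mu)C_0|\Omega|$. If $\mu$ is close enough to $\lambda$, then
$$\gamma(\mathbf S^k)\subseteq f_\mu^{a'}\subseteq f_\lambda^a .$$
By (j$_1$) at the parameter $\mu$, the map $\gamma$ is homotopic in $f_\mu^{a'}$ to a map into $f_\mu^{-L}$, with $L$ as large as we wish. By Lemma 5.1 it is null-homotopic in $f_\lambda^a$. The set $f_\lambda^a$ is an ANR, and it is nonempty by (8). Hence it is contractible.

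(b) Apply (6) with $b=+\infty$ and $a$ below all critical values. Both $\mathcal C$ and $f_\lambda^a$ are contractible, so all $\beta_q$ vanish.

(c) Suppose that $u$ is the only critical point, and let $c$ be its level. Then $f_\lambda^c$ is contractible by (a). By (j$_2$) with $b=+\infty$, so is $f^c_\lambda\cup\{u\}$. Thus all critical groups of $u$ vanish. $\square$

**Corollary 5.3.** *Let $p=2$ and $\mathcal C=X$. Assume* (G$_1$)*,* (G$_2$) *and*
$$G(x,t)=\tfrac12A(x)t\cdot t+o(|t|^2)\quad\text{as }t\to0,\text{ uniformly in }x,$$
*where $A$ is any bounded measurable field of symmetric matrices. Then $f_\lambda$ has a nonzero critical point for almost every $\lambda>0$. If $G(x,\cdot)$ is of class $C^1$, this is a nontrivial weak solution of*
$$-\Delta u=\lambda\nabla_uG(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

**Proof.** For all but countably many $\lambda$, the form $q_\lambda(u)=\int_\Omega(|\nabla u|^2-\lambda Au\cdot u)$ is nondegenerate. Let $X=X^-\oplus X^+$ be its spectral splitting, with $j=\dim X^-<\infty$.

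Since $f_\lambda(u)=\frac12q_\lambda(u)+o(\|u\|^2)$, the origin is critical. We may assume that it is isolated. Let $B$ be a small ball around it, $B^-=B\cap X^-$ and $W=B\cap\{f_\lambda<0\}$. We have inclusions
$$(B^-,B^-\setminus\{0\})\to(W\cup\{0\},W)\to(X,X\setminus X^+),$$
whose composition induces an isomorphism of nonzero groups in degree $j$. By excision, $C_j(f_\lambda,0)\neq0$. Now apply Theorem 5.2(c). $\square$

**Remark 5.1.** For semilinear equations under the Ambrosetti–Rabinowitz condition, the contractibility of low sublevel sets is due to Wang [19], and nontrivial solutions are obtained from a local linking at zero in [20]. Later works, such as [21,22], replace that condition by others which still give the Cerami condition. Those results hold for every parameter, while ours hold for almost every parameter. Existence for almost every parameter was obtained by Schechter and Zou [23] under conditions providing a minimax geometry. Corollary 5.3 assumes neither a condition that bounds Palais–Smale sequences nor such a geometry.
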